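# Canonical Forms and Oracle Calls in LF Type Theories featuring Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honsell, Liquori, Maksimović and Scagnetto introduced CLLFP, a canonical extension of LF whose lock types record calls to an oracle. They stated that typing is decidable when the oracle is, and that CLLFP derives those derivable judgements of the non-canonical system LLFP which are already in long βη-normal form. We sharpen the first result and remove the restriction from the second.

For *local* predicates, which ignore unused variables, we compute from each CLLFP judgement a monotone Boolean combination of oracle calls equivalent to its derivability. Every monotone combination occurs, so positive truth-table reducibility is the exact bound. Locality cannot be dropped: with the published rules, typing can be undecidable for decidable, well-behaved predicates.

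We then extend CLLFP with *guards* in contexts. For any well-behaved oracle covering the predicates, the canonical form of every derivable LLFP judgement holds in the extension. Some extension is necessary, because CLLFP is not closed under substitution. Ours is conservative when the oracle is local and well-behaved and the judgement is stratified, so that types depend only on lock-free data.

## 1 Introduction

The frameworks of [8, 9, 10] extend LF [6] so that a proof can rely on external tools. A *key* $\kappa=(P,N,\sigma)$ asks whether the predicate $P$ holds of the object $N$ of type $\sigma$. An inhabitant of the *lock type* $L_\kappa[\rho]$ can be unlocked, giving an inhabitant of $\rho$, once an oracle answers positively. Under another lock with the same key, the question may be postponed:

$$
\frac{\Gamma,y{:}\tau\vdash L[M]\Leftarrow L_\kappa[\rho]\qquad \Gamma\vdash A\Rightarrow L_\kappa[\tau]}
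{\Gamma\vdash L[M[U[A]/y]]\Leftarrow L_\kappa[\rho[U[A]/y]]}\quad(\text{O·Nested·Unlock})
$$

The metatheory of the canonical system CLLFP in [8] leads to two results. *Decidability of typing* says that decidable predicates give decidable judgements. *Correspondence* says that a derivable LLFP judgement is derivable in CLLFP, provided that it is already in long βη-normal form. The authors remark that some LLFP judgements have no such form.

We improve both results by means of a system CLLFPᵍ, in which entering a lock places a *guard* $\langle\kappa\rangle$ in the context:

$$
\frac{\Gamma,\langle\kappa\rangle\vdash M\Leftarrow\rho}{\Gamma\vdash L[M]\Leftarrow L_\kappa[\rho]}\ (\text{O·Lock})
\qquad
\frac{\Gamma,\langle\kappa\rangle\vdash A\Rightarrow L_\kappa[\rho]}{\Gamma,\langle\kappa\rangle,\Gamma'\vdash U[A]\Rightarrow\rho}\ (\text{O·Guard})
$$

The shape of these rules comes from modal type theory [4, 14]. Our results are the following.

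1. **The exact dependence of typing on the oracle** (Theorems 2.6 and 4.3). In CLLFP itself, with local predicates, derivability is equivalent to a monotone formula in oracle calls, computed without the oracle. This holds for all judgements and assumes neither decidability nor well-behavedness. Every monotone Boolean function arises. In CLLFPᵍ the same holds for arbitrary oracles.

2. **Correspondence for all judgements** (Theorem 2.8). The canonical form of every derivable LLFP judgement holds in CLLFPᵍ, for any well-behaved oracle covering the predicates. A least such oracle always exists. The result extends to locks that return witnesses.

3. **Conservativity** (Theorem 2.7). For local, well-behaved oracles, the two canonical systems agree on stratified judgements. For these, the canonical form is derivable in CLLFP itself. Here we read the substitution in (O·Nested·Unlock) as ordinary substitution; see Section 2.1.

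Two counterexamples explain the hypotheses and correct statements of [8]. The Transitivity Theorem fails for CLLFP, and the second result therefore requires a larger system (Proposition 4.1). Without locality, Decidability of typing fails for the printed rules (Proposition 4.2).

Section 2 contains the system and its metatheory, Section 3 treats witnesses, and Section 4 gives the counterexamples and the lower bound. Section 5 discusses related work.

## 2 The Canonical System CLLFPᵍ

### 2.1 Syntax and Type System

Kinds, families, keys and objects are given by

$$
\begin{aligned}
K&::=\mathsf{type}\mid\Pi x{:}\sigma.K &
\alpha&::=a\mid\alpha\,M\\
\sigma,\tau,\rho&::=\alpha\mid\Pi x{:}\sigma.\tau\mid L_\kappa[\rho] &
\kappa&::=(P,N,\sigma)\\
M,N&::=c\mid x\mid\lambda x.M\mid M\,N\mid L[M]\mid U[M].
\end{aligned}
$$

We omit the annotations on $\lambda$, $L$ and $U$ in objects. In a canonical judgement they can be read off the types; compare the presentation à la Curry in [8, §2.1].

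*Sorts* are $s::=\iota\mid s\to s\mid\Box s$. The sort of a family is defined by

$$\alpha^-=\iota,\qquad(\Pi x{:}\sigma.\tau)^-=\sigma^-\to\tau^-,\qquad L_\kappa[\rho]^-=\Box\rho^-.$$

Constants and variables have the sorts of their types. The constructor $L$ takes sort $s$ to $\Box s$, and $U$ takes $\Box s$ to $s$. An expression is *well-sorted* if its objects are simply typed in this way, with the sorts required by the kinds and keys involved.

Let $\approx$ be the congruence on well-sorted expressions generated by β, η, $U[L[M]]\approx M$ and $L[U[M]]\approx M$. *Atomic* and *canonical* objects are

$$A::=c\mid x\mid A\,M\mid U[A],\qquad M::=A\ (\text{of sort }\iota)\mid\lambda x.M\mid L[M].$$

Other expressions are canonical when the objects in them are.

**Lemma 2.1 (Canonical forms).** Every well-sorted expression $E$ is $\approx$-equal to exactly one canonical expression $E{\downarrow}$, which is computable from $E$. Well-sorted expressions of the same sort have the same canonical form if they are convertible by the untyped rules β and $U[L[M]]\to M$.

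*Proof.* Conversion acts only inside objects, so it suffices to treat these. Deleting every $L$, $U$ and $\Box$ turns $M$ into a simply typed λ-term $\|M\|$. We use strong normalization and uniqueness of long βη-normal forms for such terms [2].

A β-step in $M$ gives a β-step in $\|M\|$. A step $U[L[N]]\to N$ shortens $M$ and leaves $\|M\|$ unchanged. Hence reduction terminates, and η-expanding the result gives a canonical object.

If $M$ is canonical, then $\|M\|$ is a long normal form. Together with the sorts it determines $M$, since the sorts dictate the position of every $L$ and $U$. Both notions of conversion imply βη-convertibility of the images. This proves uniqueness and the last assertion. ∎

We define *hereditary substitution* by $E\{M/x\}=(E[M/x]){\downarrow}$. On well-sorted canonical expressions it is the operation of [8]. Uniqueness gives the composition law

$$E\{M/y\}\theta=E\theta\{M\theta/y\}\qquad(\theta=\{M_0/x\},\ y\text{ fresh for }\theta).$$

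Ordinary substitution of an atomic object for a variable of the same sort also preserves canonical expressions.

A *context* is a list of declarations and guards $\langle\kappa\rangle$. We regard the signature as an initial segment of the context, and never substitute for constants. Contexts and judgements of the canonical systems are always well-scoped and well-sorted. An *oracle* is a set $\mathcal O$ of *queries* $(\Gamma;\kappa)$, closed under renaming of variables.

The rules of CLLFPᵍ are (O·Lock) and (O·Guard) above, together with the following.

*Kinds and keys:*

$$
\frac{}{\Gamma\vdash\mathsf{type}\ \mathsf{kind}}\qquad
\frac{\Gamma\vdash\sigma\ \mathsf{type}\quad\Gamma,x{:}\sigma\vdash K\ \mathsf{kind}}{\Gamma\vdash\Pi x{:}\sigma.K\ \mathsf{kind}}\qquad
\frac{\Gamma\vdash\sigma\ \mathsf{type}\quad\Gamma\vdash N\Leftarrow\sigma}{\Gamma\vdash(P,N,\sigma)\ \mathsf{key}}
$$

*Families:*

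$$
\frac{a{:}K\in\Gamma}{\Gamma\vdash a\Rightarrow K}\qquad
\frac{\Gamma\vdash\alpha\Rightarrow\Pi x{:}\sigma.K\quad\Gamma\vdash M\Leftarrow\sigma}{\Gamma\vdash\alpha\,M\Rightarrow K\{M/x\}}\qquad
\frac{\Gamma\vdash\alpha\Rightarrow\mathsf{type}}{\Gamma\vdash\alpha\ \mathsf{type}}
$$

$$
\frac{\Gamma\vdash\sigma\ \mathsf{type}\quad\Gamma,x{:}\sigma\vdash\tau\ \mathsf{type}}{\Gamma\vdash\Pi x{:}\sigma.\tau\ \mathsf{type}}\qquad
\frac{\Gamma\vdash\kappa\ \mathsf{key}\quad\Gamma,\langle\kappa\rangle\vdash\rho\ \mathsf{type}}{\Gamma\vdash L_\kappa[\rho]\ \mathsf{type}}\ (\text{F·Lock})
$$

*Objects*, where $\xi$ is a constant or a variable:

$$
\frac{\xi{:}\sigma\in\Gamma}{\Gamma\vdash\xi\Rightarrow\sigma}\qquad
\frac{\Gamma\vdash A\Rightarrow\Pi x{:}\sigma.\tau\quad\Gamma\vdash M\Leftarrow\sigma}{\Gamma\vdash A\,M\Rightarrow\tau\{M/x\}}\ (\text{O·App})\qquad
\frac{\Gamma\vdash A\Rightarrow L_\kappa[\rho]\quad\mathcal O(\Gamma;\kappa)}{\Gamma\vdash U[A]\Rightarrow\rho}\ (\text{O·Unlock})
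$$

$$
\frac{\Gamma\vdash A\Rightarrow\alpha}{\Gamma\vdash A\Leftarrow\alpha}\ (\text{O·Atom})\qquad
\frac{\Gamma,x{:}\sigma\vdash M\Leftarrow\tau}{\Gamma\vdash\lambda x.M\Leftarrow\Pi x{:}\sigma.\tau}\ (\text{O·Abs})
$$

A context is *valid* if each of its kinds, types and keys is well-formed in the preceding part. A judgement *holds* if it is derivable, its context is valid, and, when it is $\Gamma\vdash M\Leftarrow\sigma$, also $\Gamma\vdash\sigma\ \mathsf{type}$.

**The system CLLFP** of [8] differs as follows.

- There are no guards and no rule (O·Guard). Its predicates form an oracle on guard-free contexts.
- The rules for constants, variables and $\mathsf{type}$ check that the context is valid. The Π-formation rules then need no premise for the domain.
- For $\kappa=(P,N,\sigma)$, the rules (F·Lock), (O·Lock) and (O·Unlock) check the key by a premise $\Gamma\vdash N\Leftarrow\sigma$.
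- It has (O·Nested·Unlock), and the analogous rule for judgements $L_\kappa[\rho]\ \mathsf{type}$. In both, $y$ is not free in $\kappa$.

In [8] the nested unlock rules use hereditary substitution of $U[A]$ for $y$. Taken literally, this is undefined when $y$ occurs and has non-atomic type, because $U[A]$ is not η-expanded. We use ordinary substitution, which agrees with it whenever it is defined. Only Theorems 2.7 and 2.8(2) depend on this reading. The other results hold under both.

### 2.2 The Metatheory

Say that $\Gamma$ *releases* $\kappa$ if $\Gamma$ ends in $\langle\kappa\rangle$ or $\mathcal O(\Gamma;\kappa)$. In both (O·Guard) and (O·Unlock), the context of the premise releases the key.

**Definition 2.1 (Well-behaved and local oracles).** An oracle is *well-behaved* if it satisfies the following conditions.

- **(W)** If $\Gamma$ is a sublist of $\Delta$, then $\mathcal O(\Gamma;\kappa)$ implies $\mathcal O(\Delta;\kappa)$.
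- **(S)** If $\Gamma\vdash M\Leftarrow\sigma$ and $\theta=\{M/x\}$, then $\mathcal O(\Gamma,x{:}\sigma,\Gamma';\kappa)$ implies $\mathcal O(\Gamma,\Gamma'\theta;\kappa\theta)$.
- **(R)** If $\Gamma$ releases $\kappa_0$, then $\mathcal O(\Gamma,\langle\kappa_0\rangle,\Gamma';\kappa)$ implies $\mathcal O(\Gamma,\Gamma';\kappa)$.

An oracle is *local* if its answer is unchanged by inserting or deleting a guard, or the declaration of a variable that occurs nowhere else in the query. For predicates of CLLFP, only the clause about variables applies.

Conditions (W) and (S) adapt those of [8] to contexts with guards. Any set of keys closed under hereditary substitution defines a local, well-behaved oracle that ignores the context.

The total oracle is well-behaved. So is any intersection of well-behaved oracles, because derivability is monotone in the oracle. Thus every oracle has a least well-behaved extension.

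We need one auxiliary notion. A derivation is *saturated* if each step concluding $\Gamma\vdash A\Rightarrow\tau$ or $\Gamma\vdash\alpha\Rightarrow K$ has, as an additional premise, a saturated derivation of $\Gamma\vdash\tau\ \mathsf{type}$ or $\Gamma\vdash K\ \mathsf{kind}$. Lemma 2.2 and Theorem 2.3 hold both for ordinary and for saturated derivations. The proofs are the same: whenever a step is rebuilt, the induction hypothesis supplies its additional premise.

From here through Lemma 2.5, $\mathcal O$ is well-behaved.

**Lemma 2.2 (Weakening and release).**

1. If $\Gamma\vdash J$ and $\Gamma$ is a sublist of $\Delta$, then $\Delta\vdash J$.
2. If $\Gamma$ releases $\kappa$ and $\Gamma,\langle\kappa\rangle,\Gamma'\vdash J$, then $\Gamma,\Gamma'\vdash J$.

*Proof.* Both parts are by induction on derivations, using (W) and (R), respectively, at (O·Unlock). The only other case needing attention is (O·Guard).

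For (1), truncate $\Delta$ at the guard corresponding to the one used, and apply the induction hypothesis.

For (2), consider the guard used. If it lies in $\Gamma$, the premise is unchanged. If it lies in $\Gamma'$, apply the induction hypothesis. If it is the guard being removed, induction gives $\Gamma\vdash A\Rightarrow L_\kappa[\rho]$. When $\Gamma$ ends in $\langle\kappa\rangle$, apply (O·Guard). Otherwise $\mathcal O(\Gamma;\kappa)$, and we use (1), (W) and (O·Unlock). ∎

**Theorem 2.3 (Transitivity).** Let $\Gamma\vdash M_0\Leftarrow\sigma_0$ and $\theta=\{M_0/x\}$. Put $\Delta=\Gamma,x{:}\sigma_0,\Gamma'$ and $\Delta\theta=\Gamma,\Gamma'\theta$.

1. If $\Delta\vdash J$ and $J$ is not of the form $A\Rightarrow\tau$, then $\Delta\theta\vdash J\theta$.
2. If $\Delta\vdash A\Rightarrow\tau$ and the head of $A$ is not $x$, then $\Delta\theta\vdash A^\theta\Rightarrow\tau\theta$, where $A^\theta$ results from applying $\theta$ to the arguments in $A$.
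3. If $\Delta\vdash A\Rightarrow\tau$ and the head of $A$ is $x$, then $\Delta\theta\vdash A\theta\Leftarrow\tau\theta$, and $\tau^-$ is a subexpression of $\sigma_0^-$.

*Proof.* As in [7, 16], use an outer induction on $\sigma_0^-$ and an inner induction on the derivation in $\Delta$.

In (1) and (2), apply the inner hypothesis and reapply the last rule, using the composition law for applications and (S) for queries. There are two special cases. For (O·Atom) with head $x$, part (3) gives the conclusion directly. For (O·Guard) with a guard to the left of $x$, the premise does not mention $x$ and is reused unchanged.

For (3) there are three cases.

*The object is $x$.* Weaken the derivation for $M_0$.

*The object is $A_1M$*, where $A_1\Rightarrow\Pi y{:}\sigma.\tau_1$ and $M\Leftarrow\sigma$. The inner hypothesis and inversion give $A_1\theta=\lambda y.M_1$ with

$$\Delta\theta,y{:}\sigma\theta\vdash M_1\Leftarrow\tau_1\theta,\qquad\Delta\theta\vdash M\theta\Leftarrow\sigma\theta.$$

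Moreover $\sigma^-\to\tau_1^-$ is a subexpression of $\sigma_0^-$. The outer hypothesis therefore gives $\Delta\theta\vdash M_1\{M\theta/y\}\Leftarrow\tau_1\theta\{M\theta/y\}$. By Lemma 2.1 this is the required judgement.

*The object is $U[A_1]$.* The premise is $\Delta_1\vdash A_1\Rightarrow L_\kappa[\tau]$, where $\Delta_1$ is a prefix of $\Delta$ that releases $\kappa$. This prefix declares $x$, the head of $A_1$. The inner hypothesis and inversion give $A_1\theta=L[M_1]$ with

$$\Delta_1\theta,\langle\kappa\theta\rangle\vdash M_1\Leftarrow\tau\theta,$$

and $\Box\tau^-$ is a subexpression of $\sigma_0^-$. The context $\Delta_1\theta$ releases $\kappa\theta$, either by its last entry or by (S). Lemma 2.2 now gives $\Delta\theta\vdash M_1\Leftarrow\tau\theta$. Finally, $M_1=U[A_1]\theta$. ∎

**Lemma 2.4 (Expansion and saturation).**

1. If $\Gamma\vdash A\Rightarrow\tau$, then $\Gamma\vdash A{\downarrow}\Leftarrow\tau$.
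2. Every judgement that holds has a saturated derivation. In particular, types and kinds synthesized in valid contexts are well-formed.

*Proof.* (1) Use induction on $\tau^-$. For atomic $\tau$, apply (O·Atom).

If $\tau=\Pi x{:}\sigma.\rho$, induction gives $\Gamma,x{:}\sigma\vdash x{\downarrow}\Leftarrow\sigma$. In this context $A\,(x{\downarrow})$ synthesizes $\rho\{x{\downarrow}/x\}=\rho$. Apply the induction hypothesis again, then (O·Abs).

If $\tau=L_\kappa[\rho]$, weakening and (O·Guard) give $\Gamma,\langle\kappa\rangle\vdash U[A]\Rightarrow\rho$. Apply the induction hypothesis, then (O·Lock).

(2) We show, by induction on a derivation of $\Gamma\vdash J$, that it can be saturated provided that the entries of $\Gamma$ have saturated derivations and, if $J$ is $M\Leftarrow\sigma$, so does $\sigma\ \mathsf{type}$. Applying this successively to the entries, the classifier and the judgement proves the claim.

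For constants and variables, weakening supplies the additional premise.

For (O·App), the saturated derivation of $A\Rightarrow\Pi x{:}\sigma.\tau$ contains saturated derivations of $\sigma\ \mathsf{type}$ and $\tau\ \mathsf{type}$. So the induction hypothesis applies to $M$, and Theorem 2.3 gives $\tau\{M/x\}\ \mathsf{type}$. Application of families is identical.

For either unlocking rule, let $\Gamma_1$ be the context of the premise. Its saturated derivation contains $\Gamma_1,\langle\kappa\rangle\vdash\rho\ \mathsf{type}$. Since $\Gamma_1$ releases $\kappa$, Lemma 2.2 gives $\Gamma\vdash\rho\ \mathsf{type}$.

In the remaining rules, the hypotheses needed for each premise come from the preceding premise or from inversion on the classifier. ∎

**Lemma 2.5 (Nested unlocking).**

1. Suppose $\Gamma\vdash L[N_0]\Leftarrow L_\kappa[\tau]$ and $\Gamma,y{:}\tau,\langle\kappa\rangle\vdash J$, where $J$ is $\rho\ \mathsf{type}$ or $M\Leftarrow\rho$. Then $\Gamma,\langle\kappa\rangle\vdash J\{N_0/y\}$.
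2. If $\mathcal O$ contains the predicates of CLLFP, every judgement derivable in CLLFP holds in CLLFPᵍ.

*Proof.* (1) By inversion, $\Gamma,\langle\kappa\rangle\vdash N_0\Leftarrow\tau$. Weaken the second hypothesis to $\Gamma,\langle\kappa\rangle,y{:}\tau,\langle\kappa\rangle\vdash J$. Substitute $N_0$ for $y$, and remove the second guard by Lemma 2.2(2).

(2) Use induction on the derivation. The rules (F·Lock) and (O·Lock) follow by weakening with a guard. Lemma 2.4(2) gives the well-formedness of synthesized classifiers.

For a nested unlock, put $N_0=U[A]{\downarrow}$. Lemma 2.4 gives $\Gamma\vdash L[N_0]\Leftarrow L_\kappa[\tau]$ and $\Gamma\vdash\kappa\ \mathsf{key}$. Invert the main premise, apply (1) to the family and to the object, and restore the lock. Since $E\{N_0/y\}=E[U[A]/y]$ for canonical $E$, this is the required conclusion. The other rules are immediate. ∎

We can now determine how typing depends on the oracle. A *positive formula* is built from queries, true and false by $\wedge$ and $\vee$.

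**Theorem 2.6 (Typing reduces to a positive formula).** From a judgement $\mathcal J$ one can compute, without any oracle, positive formulas $\varphi^g_{\mathcal J}$ and, if $\mathcal J$ is guard-free, $\varphi_{\mathcal J}$ such that:

1. for every oracle, $\mathcal J$ holds in CLLFPᵍ if and only if the oracle satisfies $\varphi^g_{\mathcal J}$;
2. for all local predicates, $\mathcal J$ is derivable in CLLFP if and only if the predicates satisfy $\varphi_{\mathcal J}$.

*Proof.* (1) The only possible classifier of an atomic expression is computable from its head and arguments, whichever unlocking rules are used. Hence each judgement is the conclusion of finitely many rule instances that can occur in a derivation, and these are computable. Each premise has a smaller subject, or passes from checking an atomic subject to synthesizing its classifier. So backward search terminates.

Take the disjunction over rule instances of the conjunction of their premises, leaving queries as atoms. Conjoin the formulas for the context entries and the classifier.

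(2) Backward search is harder to control here, for two reasons. A nested unlock may be *vacuous*, meaning that $y$ occurs in neither $M$ nor $\rho$, and then the conclusion does not determine $A$. Also, a nested unlock forces us to check a synthesized type $\tau$, which may be larger than the conclusion and may need further nested unlocks.

*Step 1: removing vacuous instances.* Drop the context checks at constants, variables and $\mathsf{type}$. Instead, give every rule that extends the context by a declaration of type $\tau$ the premise $\Gamma\vdash\tau\ \mathsf{type}$. Over valid contexts this does not change derivability, since a CLLFP derivation validates every context occurring in it. Let $\mathsf C$ be the resulting system without vacuous nested unlocks.

In $\mathsf C$, a derivation of $\Gamma,y{:}\tau,\Gamma'\vdash J$, with $y$ in neither $\Gamma'$ nor $J$, gives one of $\Gamma,\Gamma'\vdash J$. Indeed, the premises of the last rule are built from subexpressions of $J$, fresh variables and synthesized classifiers. None of these mentions $y$, so induction applies, and locality preserves the queries.

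We may therefore remove the vacuous instances from any derivation, topmost first. Thus $\mathsf C$ and CLLFP agree over valid contexts.

*Step 2: a measure.* Call a judgement *plausible* if it holds in CLLFPᵍ with the total oracle. This is decidable by (1). By Lemma 2.5(2), every judgement in a $\mathsf C$-derivation over a valid context is plausible.

With the total oracle, (O·Guard) can be replaced by weakening and (O·Unlock). The remaining rules are syntax-directed. By Lemma 2.4(2), a plausible judgement thus has a unique saturated derivation without (O·Guard). Its shape does not depend on guards or unused declarations.

We say that this derivation *measures* the judgement. A judgement $M\Leftarrow\sigma$ is measured also by the derivation of $\sigma\ \mathsf{type}$. Let $h$ be the greatest height of a measuring derivation, and let $\ell$ be the size of the judgement without its context.

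We claim that, in an instance of a rule of $\mathsf C$ with plausible premises and conclusion, each premise has lexicographically smaller $(h,\ell)$ than the conclusion.

For rules other than nested unlocks, the derivations measuring a premise are, up to guards, proper subderivations of those measuring the conclusion. Saturation is needed here in two places:

- For the argument $M\Leftarrow\sigma$ of an application, the derivation of $\sigma\ \mathsf{type}$ lies within the additional premise of the function.
- For the premise $N\Leftarrow\sigma$ of (O·Unlock), both measuring derivations lie within the additional premise of $A\Rightarrow L_\kappa[\rho]$.

Now consider a nested unlock. It is not vacuous, so $U[A]$ occurs in the subject or classifier of the conclusion. A derivation measuring the conclusion therefore contains a step $U[A]\Rightarrow\tau$, in an extension of $\Gamma$ by entries that $A$ does not use. The two premises of that step measure $A\Rightarrow L_\kappa[\tau]$ and $\tau\ \mathsf{type}$. So these two premises of the nested unlock have smaller $h$.

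For the main premise, take a measuring derivation and substitute $U[A]$ for $y$ throughout. This commutes with hereditary substitution, by Lemma 2.1. Each step $y\Rightarrow\tau$ becomes a step $U[A]\Rightarrow\tau$, which keeps the premise $\tau\ \mathsf{type}$ and gains a derivation for $A$. By uniqueness, the result measures the conclusion, and its height has not decreased. So $h$ is no larger for the main premise than for the conclusion. Since $y$ occurs, $\ell$ is strictly smaller. This proves the claim.

*Step 3: the formula.* A non-vacuous nested unlock is determined by its conclusion and a nonempty set of occurrences in it of one object $U[A]$. So backward search in $\mathsf C$ is effectively finitely branching. Restrict it to plausible judgements, which loses no derivation over a valid context. By Step 2 and König's lemma, the search tree is finite. It does not depend on the predicates.

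Read this tree as a positive formula, as in (1), assigning false to implausible judgements. Conjoin the formulas for the successive entries of the context. By Step 1, the result is the required $\varphi_{\mathcal J}$. ∎

Next we identify a class of judgements on which guards add nothing.

**Definition 2.2 (Stratified judgements).** The *target* of a family is the family constant reached by passing through codomains and lock bodies. Fix a set $I$ of family constants. A family is *pure* if it is built by Π alone from atomic families with heads in $I$.

A judgement, including its signature and context, is *stratified* if, for some $I$, the following families in it are all pure:

- those with target in $I$;
- the domains of kinds;
- the third components of keys.

Annotations inside objects are ignored.

For example, the call-by-value λ-calculus of [1, 9] has a stratified signature, with $I=\{\mathsf{nat},\mathsf{term}\}$. Its predicate $\mathit{Val}$ is a set of keys closed under substitution. The encodings of Fitch–Prawitz set theory and Elementary Affine Logic in [8] are not stratified, since their keys contain proofs.

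**Theorem 2.7 (Conservativity).** Let $\mathcal O$ be local and well-behaved, and let CLLFP use its restriction to guard-free contexts. A stratified, guard-free judgement holds in CLLFPᵍ if and only if it is derivable in CLLFP.

*Proof.* One direction is Lemma 2.5(2). For the other, every judgement in the given derivation holds, by Lemma 2.4(2). Each is also stratified, because stratification passes to subexpressions and is invariant under substitution.

An object of pure type contains no $L$ or $U$, and all its variables have pure types. Indeed, the type of its head has target in $I$, hence is pure, and induction applies to the arguments. Every object in a family is an argument of a family constant or the subject of a key. Consequently:

> (∗) The objects in the families, kinds and keys of the derivation contain no $L$ or $U$, and only variables of pure type.

So the derivations for families, kinds, keys and context entries use neither guards nor the oracle, and they transfer directly to CLLFP.

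For objects, use induction on the size of the subject, treating synthesis before checking. The context is guard-free, so only (O·Lock) needs attention. Consider the derivation of its premise $\Gamma,\langle\kappa\rangle\vdash M\Leftarrow\rho$.

If no (O·Guard) step uses this guard, delete the guard throughout, as locality permits. Then apply the induction hypothesis and the rule (O·Lock) of CLLFP.

Otherwise choose a topmost step that uses it. Its premise is $\Gamma,\langle\kappa\rangle\vdash A\Rightarrow L_\kappa[\tau]$, derived without using the guard. Hence $\Gamma\vdash A\Rightarrow L_\kappa[\tau]$. Also $\Gamma\vdash\tau\ \mathsf{type}$, by Lemma 2.4(2) and (∗).

Insert a fresh declaration $y{:}\tau$ just before the guard, where no truncation can remove it. Replace the chosen occurrence of $U[A]$ by $y$, obtaining $M'$. On the path from the chosen step to the root, a classifier could change only at an application whose argument contains this occurrence. Such an argument contains $U$, so its type is not pure. By (∗), the corresponding bound variable does not occur in the codomain. Thus no classifier changes, and

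$$\Gamma,y{:}\tau\vdash L[M']\Leftarrow L_\kappa[\rho]$$

holds and is stratified. Both $L[M']$ and $A$ are smaller than $L[M]$. Apply the induction hypothesis to both, then (O·Nested·Unlock). ∎

We finally turn to LLFP [9]. It consists of the rules of LF, without abstraction in families, and non-canonical versions of the five lock rules of CLLFP. Conversion is generated by β and $U[L[M]]\to M$. In its nested unlock rules, called *guarded unlock* rules there, any object may replace $A$, and the keys of the two premises need only be convertible.

For an LLFP judgement $\mathcal J$, obtain $\mathcal J{\downarrow}$ by erasing annotations and taking canonical forms. Here $M:\sigma$ becomes a checking judgement, $\alpha:K$ a synthesis judgement, and $\sigma:\mathsf{type}$ becomes $\sigma\ \mathsf{type}$. This uses no oracle.

An oracle *covers* the predicates of LLFP if, for well-sorted data,

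$$P(\Gamma\vdash N:\sigma)\quad\text{implies}\quad\mathcal O(\Gamma{\downarrow};(P,N,\sigma){\downarrow}).$$

By the remark after Definition 2.1, any predicates have a least well-behaved covering oracle.

**Theorem 2.8 (Correspondence for all judgements).** Let $\mathcal O$ be well-behaved and cover the predicates of LLFP. Let $\mathcal J$ be any judgement derivable in LLFP.

1. $\mathcal J$ is well-sorted, and $\mathcal J{\downarrow}$ holds in CLLFPᵍ.
2. If $\mathcal O$ is local and $\mathcal J$ is stratified, then $\mathcal J{\downarrow}$ is derivable in CLLFP with the predicates given by $\mathcal O$.

*Proof.* Part (2) follows from (1) and Theorem 2.7. We prove (1) by induction on the derivation. Every rule preserves well-sortedness, since substitution and conversion do not change the sort of a family. To shorten notation, we omit ${\downarrow}$ on contexts, families and keys.

*Formation and introduction.* The rules for signatures, contexts, kinds, products and abstractions translate directly. For (F·Lock) and (O·Lock), the hypothesis for $N:\sigma$ shows that the key is well-formed, and we weaken the other premise by its guard.

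*Constants and variables.* The classifier is well-formed by weakening. For objects, apply Lemma 2.4(1).

*Application.* Let $M:\Pi x{:}\sigma.\tau$ and $N:\sigma$. By induction, $M{\downarrow}=\lambda x.M_0$ with $\Gamma,x{:}\sigma\vdash M_0\Leftarrow\tau$. We have $(MN){\downarrow}=M_0\{N{\downarrow}/x\}$. Theorem 2.3 gives both its typing and the well-formedness of its type. For families, apply the canonical application rule.

*Conversion.* The two classifiers have the same canonical form, by Lemma 2.1.

*Unlocking by the oracle.* By induction, $M{\downarrow}=L[M_0]$, and both $M_0\Leftarrow\rho$ and $\rho\ \mathsf{type}$ are derivable in $\Gamma,\langle\kappa\rangle$. Covering gives $\mathcal O(\Gamma;\kappa)$. Remove the guard by Lemma 2.2(2), and note that $U[M]{\downarrow}=M_0$.

*Guarded unlocking.* Let the premises be $\Gamma,y{:}\tau\vdash L[M]:L_\kappa[\rho]$ and $\Gamma\vdash N:L_{\kappa'}[\tau]$. The two keys have the same canonical form, which is well-formed in $\Gamma$ by the hypothesis for $N$. Write $N{\downarrow}=L[N_0]$. Inversion and Lemma 2.5(1) give

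$$\Gamma,\langle\kappa\rangle\vdash\rho\{N_0/y\}\ \mathsf{type},\qquad\Gamma,\langle\kappa\rangle\vdash M{\downarrow}\{N_0/y\}\Leftarrow\rho\{N_0/y\}.$$

Apply (F·Lock) and (O·Lock). Since $U[N]\approx N_0$, the result is the canonical form of the conclusion. The rule for families needs only the first of these two judgements. ∎

In particular, a variable of lock type always has a well-typed η-expansion in CLLFPᵍ, whatever the oracle answers.

## 3 Locks that Return Witnesses

In the second system of [8], CLLFP?, a lock binds a variable for which the oracle supplies a value. No correspondence theorem is given there for it. We treat its constructs as abbreviations. Put $\kappa(N)=(P,N{\downarrow},\sigma)$ and

$$L^?_{x:\sigma}[\rho]=\Pi x{:}\sigma.L_{\kappa(x)}[\rho],\qquad L^?_x[M]=\lambda x.L[M],\qquad U^?_N[A]=U[A\,N].$$

Then $U^?_N[L^?_x[M]]\approx M[N/x]$, as intended.

**Proposition 3.1.** For a well-behaved oracle, the five lock rules of CLLFP?, read through these abbreviations, preserve the judgements that hold in CLLFPᵍ. Theorem 2.8(1) remains true when their non-canonical versions are added to LLFP.

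*Proof.* The formation and introduction rules pass from $\Gamma,x{:}\sigma\vdash\rho\ \mathsf{type}$, or $\Gamma,x{:}\sigma\vdash M\Leftarrow\rho$, to the locked judgement in $\Gamma$. The key $\kappa(x)$ is well-formed by Lemma 2.4(1). Weaken by its guard, then apply the rules for locks and products.

The unlocking rule passes from $A\Rightarrow L^?_{x:\sigma}[\rho]$, $N\Leftarrow\sigma$ and $\mathcal O(\Gamma;\kappa(N))$ to $U^?_N[A]\Rightarrow\rho\{N/x\}$. This is (O·App) followed by (O·Unlock).

After expansion and inversion, the premises of either nested rule have the form

$$\Gamma,y{:}\tau,x'{:}\sigma,\langle\kappa(x')\rangle\vdash J,\qquad\Gamma,x{:}\sigma\vdash L[N_0]\Leftarrow L_{\kappa(x)}[\tau].$$

In the first, insert $x{:}\sigma$ before $y$ and substitute $x{\downarrow}$ for $x'$. Then apply Lemma 2.5(1) over $\Gamma,x{:}\sigma$ and restore the lock.

The same arguments give the new cases in the proof of Theorem 2.8(1). For unlocking, combine the cases for application and for the oracle given there. ∎

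## 4 Case Studies

### 4.1 A failure of substitution in CLLFP

**Proposition 4.1.** With a single predicate that is always false, CLLFP is not closed under hereditary substitution. Moreover, there is a derivable LLFP judgement whose canonical form is not derivable in CLLFP.

*Proof.* Declare $o:\mathsf{type}$ and $e:o$, put $\kappa=(P,e,o)$, and declare

$$u:L_\kappa[o],\qquad G:L_\kappa[o]\to\mathsf{type},\qquad m:\Pi y{:}o.\,G\,L[y],\qquad g:\gamma\to o,$$

where $\gamma=G\,L[U[u]]$. One nested unlock shows that $\gamma$ is well-formed. The judgements

$$z{:}L_\kappa[\gamma]\vdash L[g\,U[z]]\Leftarrow L_\kappa[o],\qquad\vdash L[m\,U[u]]\Leftarrow L_\kappa[\gamma]$$

follow by nested unlocks from $L[g\,y]\Leftarrow L_\kappa[o]$ with $y:\gamma$, and from $L[m\,y]\Leftarrow L_\kappa[G\,L[y]]$ with $y:o$. Substituting the second into the first gives

$$\vdash L[g\,(m\,U[u])]\Leftarrow L_\kappa[o].$$

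This is also the canonical form of the LLFP judgement that applies the abstraction of the first object to the second.

Suppose that some judgement $\Gamma\vdash L[g\,(m\,t)]\Leftarrow L_\kappa[o]$ were derivable, with $t$ a variable or $U[u]$. Take a smallest such derivation. It cannot end in a nested unlock, whose main premise would have the same form. So it ends in (O·Lock), and contains $m\,t\Leftarrow\gamma$. Since $m\,t$ synthesizes $G\,L[t]$, we get $t=U[u]$. But $U[u]\Rightarrow o$ requires the predicate to hold. ∎

The empty predicate is well-behaved, so this contradicts the Transitivity Theorem of [8]. In CLLFPᵍ, the outer guard types $U[u]$ directly.

### 4.2 Decidable predicates with undecidable typing

**Proposition 4.2.** There are two decidable predicates, well-behaved in the sense of [8], for which derivability in CLLFP is undecidable, even for stratified judgements over a fixed signature.

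*Proof.* Call the predicates $Z$ and $B$, and fix a family constant $b$. Assign truth values to families as follows.

- An atomic family is false exactly when its head is $b$.
- A product is an implication.
- A $Z$-lock is true, and a $B$-lock has the value of its body.

These values are invariant under substitution. Let $Z$ never hold. Let $B$ hold exactly when some object constant or variable in the signature or context has a false type. Both predicates are decidable and closed under weakening and permutation.

If all declared types are true, then every derivable object has a true type. This follows by induction on derivations. An abstraction with false domain has a true type, and otherwise the induction hypothesis applies. Application is modus ponens. A $Z$-lock is true and cannot be opened by (O·Unlock). Locking and unlocking with $B$ preserve truth values. In a nested unlock for $B$, the second premise makes $\tau$ true, so the induction hypothesis applies to the first.

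Hence an object of false type can be substituted for a variable only if an earlier declaration already has a false type. So $B$ is closed under substitution, and both predicates are well-behaved.

Let $H\subseteq\mathbb N$ be recursively enumerable and undecidable. Every recursively enumerable set is definable by a finite Horn program [15]. Encode such a program for $H$ as a first-order LF signature $\Sigma_0$, with a type $\mathsf{nat}$ for its terms, one family for each relation and one constant for each clause. For a suitable family $h$, the type $h\,\bar n$ then has a closed canonical inhabitant exactly when $n\in H$.

Put $\kappa_Z=(Z,0,\mathsf{nat})$ and $\kappa_B=(B,0,\mathsf{nat})$. Add new constants $b,o:\mathsf{type}$ and $d:L_{\kappa_B}[o]$, and consider

$$f:h\,\bar n\to L_{\kappa_Z}[b]\ \vdash\ L[U[d]]\Leftarrow L_{\kappa_Z}[o].$$

This judgement is stratified, with $I=\{\mathsf{nat}\}$, and all its declared types are true.

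Suppose $n\in H$, and let $D$ inhabit $h\,\bar n$. After adding $y{:}b$ to the context, $B$ holds, and the judgement follows by (O·Unlock) and (O·Lock). A vacuous nested unlock with $A=f\,D$ removes $y$.

Conversely, suppose the judgement is derivable. The last rule cannot be (O·Lock), because $B$ fails in this context. So it is a nested unlock, with a premise $A\Rightarrow L_{\kappa_Z}[\tau]$. Necessarily $A=f\,D$ with $D\Leftarrow h\,\bar n$. The targets of $f$ and $d$ do not occur in $\Sigma_0$, so $D$ is built from constants of $\Sigma_0$ alone. Hence $n\in H$. ∎

The checking procedure sketched in [8] does not search for vacuous nested unlocks, although the rules allow them. If they are forbidden, Theorem 2.6(2) holds for arbitrary predicates, since locality was used only to remove them.

### 4.3 Every monotone condition is a typing problem

Take the signature with $\mathsf{nat}$, zero and successor, and

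$$o:\mathsf{type},\qquad e:o,\qquad f:\Pi n{:}\mathsf{nat}.\,o\to L_{(P,n,\mathsf{nat})}[o].$$

For $X\subseteq\mathbb N$, let $\mathcal O_X$ accept exactly the keys $(P,\bar n,\mathsf{nat})$ with $n\in X$. This oracle is local and well-behaved.

**Theorem 4.3 (Optimality).** Let $\psi$ be a negation-free formula in conjunctive normal form, with atoms "$n\in X$" and numbers written in unary. One can construct in polynomial time a stratified judgement $\mathcal J_\psi$ such that, for every $X$, the following are equivalent:

- $X$ satisfies $\psi$;
- $\mathcal J_\psi$ holds in CLLFPᵍ with $\mathcal O_X$;
- $\mathcal J_\psi$ is derivable in CLLFP with $\mathcal O_X$.

*Proof.* If $\psi$ has an empty clause, take $e\Leftarrow\mathsf{nat}$. Otherwise consider a clause with distinct numbers $n_1,\dots,n_m$. Put $\kappa_i=(P,\bar n_i,\mathsf{nat})$ and

$$T_{m+1}=e,\qquad T_i=U[f\,\bar n_i\,T_{i+1}].$$

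Let $w$ be the following word, made of $m-1$ blocks of two letters:

$$w=(2,1)\,(3,2)\cdots(m,m-1).$$

Wrap $T_1$ and $o$ in one lock for each letter of $w$, using $\kappa_i$ for the letter $i$, with the first letter innermost. This gives an object $M$ and a type $\rho$.

Checking $M\Leftarrow\rho$ amounts to checking $T_1$ in a context whose guards, read from right to left, spell $w$. Each $T_i$ is unlocked either by the oracle or by a guard $\langle\kappa_i\rangle$. The second choice discards all guards to the right of the one used. Therefore $M\Leftarrow\rho$ holds exactly when the increasing list of those $i$ with $n_i\notin X$ is a subsequence of $w$.

An increasing subsequence takes at most one letter from each block. So $1,\dots,m$ is not a subsequence of $w$. If any $i$ is omitted, the remaining list is one: take the second letters of the first $i-1$ blocks and the first letters of the others. Thus $M\Leftarrow\rho$ holds exactly when some $n_i$ is in $X$.

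Construct $M_j$ and $\rho_j$ in this way for each of the $r$ clauses, and let $\mathcal J_\psi$ be

$$g:\rho_1\to\cdots\to\rho_r\to o\ \vdash\ g\,M_1\cdots M_r\Leftarrow o.$$

Its context is valid for every oracle, and it is stratified with $I=\{\mathsf{nat}\}$. Theorem 2.7 transfers the equivalence to CLLFP. Its proof introduces only variables of type $o$ here, so the reading of the nested unlock rule does not matter. ∎

A set $Y$ is *positive truth-table reducible* to $X$, written $Y\le_p X$, if membership in $Y$ is equivalent to a computably given positive formula about membership in $X$ [11].

**Corollary 4.4.** The following hold for both CLLFP and CLLFPᵍ.

1. A set is many-one reducible to typing with $\mathcal O_X$ if and only if it is $\le_p X$.
2. Let $\mathcal C$ be a class of sets that contains the decidable sets and is closed downward under many-one reductions. Typing belongs to $\mathcal C$ for every local, well-behaved oracle in $\mathcal C$ if and only if $\mathcal C$ is closed downward under $\le_p$.
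3. Given a judgement and a number $k$, it is NP-hard to decide whether the judgement is accepted with $\mathcal O_X$ for some $X$ of size at most $k$.

*Proof.* For (1), use Theorem 2.6 in one direction. In the other, convert to conjunctive normal form and use Theorem 4.3.

In (2), closure under $\le_p$ suffices by Theorem 2.6. Conversely, if $X\in\mathcal C$ then $\mathcal O_X\in\mathcal C$, since $\mathcal O_X$ is decidable or many-one reducible to $X$. By (1), every $Y\le_p X$ then lies in $\mathcal C$.

For (3), apply Theorem 4.3 to the formula with one clause for each edge of a graph. The sets satisfying it are the vertex covers, and Vertex Cover is NP-complete [12]. ∎

In particular, for local predicates typing is $\Sigma^0_n$ or $\Pi^0_n$ whenever the predicates are. By Theorem 4.3, a judgement need not have a least set of external checks that justifies it.

## 5 Related Work

The closest work is that of Honsell, Liquori, Maksimović and Scagnetto. Locks, nested unlocks, witness locks and well-behaved predicates are taken from [8, 9]. A journal version of [8] is [10]. Our statements about the printed rules and theorems refer to [8].

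Recording a side condition in the context is not new. The MMT prototype of Müller and Rabe [13] does so, and accepts an unlock whenever its condition is in the context. The translation into LF in [9] and the Coq implementation of Alessi et al. [1] read a lock as a product over evidence. These readings accept

$$f:a\to L_\kappa[b]\ \vdash\ L[\lambda x.U[f\,x]]\Leftarrow L_\kappa[a\to b]$$

without consulting the oracle, whereas CLLFP does not. The truncation in (O·Guard) preserves this distinction. It is what makes Theorem 2.7 possible, and it produces the disjunctions of Theorem 4.3.

Truncating a context at a marker is the characteristic device of Fitch-style modal calculi. See Clouston [4], who builds on work of Borghuis, and Birkedal et al. [3] for dependent types. Our rule differs from Clouston's rule for the logic IR by retaining the marker in the premise. For one fixed key and an empty oracle, it is essentially the discipline of Shulman's ♯ modality [14]. Gratzer [5] proves normalization for a general multimodal type theory. Its modalities come from a fixed mode theory, whereas locks are indexed by objects and can be opened by an oracle.

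The induction in Theorem 2.3 is due to Watkins et al. [16]; see also Harper and Licata [7]. Erasure to simple types goes back to [6].

We have proved conservativity only for stratified judgements and local, well-behaved oracles. Outside that class CLLFPᵍ properly extends CLLFP, and we do not claim that each of its judgements is the canonical form of an LLFP judgement.
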